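# Volume Distortion Determines the Depth of Deep Diffeomorphic RBF Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep diffeomorphic RBF networks (DD-RBFNs) parametrize Lyapunov functions through Gaussian residual layers whose weights obey box constraints. They are known to approximate diffeomorphisms uniformly if the depth may grow with the accuracy. We show that in every dimension $n\ge2$ the depth need not grow, even when derivatives of all orders are approximated. For $n\ge3$ we determine the required depth for each individual target. If $\Lambda$ is the largest absolute value of its log-Jacobian determinant on a box, the minimal depth lies between $(\sqrt n-1)\Lambda$ and $60\sqrt n\,\Lambda+C_n$. Consequently, one depth depending only on $n\ge3$ suffices to certify every exponentially stable equilibrium of a smooth system on any compact part of its region of attraction.

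## 1 INTRODUCTION

A stability certificate is easier to learn when its geometry is correct by construction. Composing a quadratic function with a diffeomorphism achieves this, since the result has a single critical point. For this purpose, Tesfazgi et al. (2025) introduced DD-RBFNs and showed that they are sup-universal for $\mathcal C^2$ diffeomorphisms. Their argument spends one layer on each Euler step of a flow, so the depth grows as the tolerance decreases. It also gives no control of derivatives, which the Lyapunov decrease condition requires (Jongeneel, 2026).

More is known for other architectures. Flows driven by Gaussian and constant vector fields are sup-universal (Agrachev and Sarychev, 2022). Coupling flows and neural ODEs are universal in Sobolev norms (Ishikawa et al., 2023), from which Jongeneel (2026) obtains Lyapunov functions without a depth bound. Accuracy-independent block counts are available for spline couplings on the square (Lui et al., 2026) and for neural ODEs (Rouhvarzi and Kratsios, 2025). Both results factor the target and approximate each factor by one block of increasing size. This does not carry over to DD-RBFNs: the box constraints cap the total weight of a layer, however many neurons it has.

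**Contribution.** We prove that DD-RBFNs of fixed depth approximate a given orientation-preserving diffeomorphism $F$, with all its derivatives, whenever $n\ge2$. For $n\ge3$, the least such depth $d(F,K)$ on a box $K$ satisfies

$$(\sqrt n-1)\,\Lambda\;\le\; d(F,K)\;\le\; 60\sqrt n\,\Lambda+C_n,\qquad \Lambda=\max_K|\log\det DF|$$

(Theorem 4.4). The lower bound holds already for uniform approximation. The upper bound is independent of the accuracy, the number of derivatives, the Lipschitz constant of $F$ and the size of $K$. Table 1 places the result among earlier ones.

*Table 1: Comparison of depth guarantees.*

| | Model | Norm | Block count depends on |
|---|---|---|---|
| Tesfazgi et al. (2025) | DD-RBFN | $\mathcal C^0$ | target and accuracy |
| Lui et al. (2026) | spline couplings, $n=2$ | $\mathcal C^1$ | $\mathcal C^2$ norm and least Jacobian |
| Rouhvarzi and Kratsios (2025) | ODE flows, compactly supported targets | $\mathcal C^0$ | $n$ |
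| **Theorem 4.4**, $n=2$ | DD-RBFN | every $\mathcal C^r$ | target |
| **Theorem 4.4**, $n\ge3$ | DD-RBFN | every $\mathcal C^r$ | $n$ and $\Lambda$, with matching order in $\Lambda$ |

Several ingredients have precedents. The near-identity factorization is used by Teshima et al. (2020), and displacement by commutators by Burago et al. (2008). Shifted grids, and the storage of many functions in one, go back to Kolmogorov (1957). Koehler et al. (2021) obtain constant depth for distributions from ill-conditioned couplings, and Lemma 4.1(c) rescales a three-shear identity that they use for padded inputs. Turaev (2015) separates volume change from a volume-preserving part, which he approximates by an unrestricted number of Hénon-like maps.

## 2 PRELIMINARIES

**Notation.** $\mathcal D$ is the group of orientation-preserving $\mathcal C^\infty$ diffeomorphisms of $\mathbb R^n$, with composition written as a product, and $J_F=\det DF$. The $\mathcal C^r(K)$ norm is the maximum over $K$ of all derivatives of order at most $r$. A box is a product of nondegenerate compact intervals, and "near $K$" means on a neighborhood of $K$. Cutoffs are smooth with values in $[0,1]$. Constants $C_n$ depend only on $n$ and may change between occurrences. "Boundedly many" means at most $C_n$.

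**DD-RBFN.** We use the model with diagonal covariances.

**Definition 2.1** (Tesfazgi et al., 2025). A layer is a map

$$\phi(x)=x+\sum_{i=1}^N w_i\exp\Big(-\sum_{j=1}^n\frac{(x_j-c_{i,j})^2}{2\sigma_j^2}\Big),\qquad |w_{i,j}|<\frac{\sqrt e\,\sigma_j}{nN}.\tag{1}$$

A network of depth $T$ composes $T$ layers, each with its own width, centers and bandwidths.

**Lemma 2.2.** *In the coordinates $x_j/\sigma_j$, a layer is the identity plus a contraction, so it belongs to $\mathcal D$. If $n\ge2$, then $|\log J_\phi|\le1/(\sqrt n-1)$.*

*Proof.* In these coordinates the norms of the weight vectors sum to less than $\sqrt{e/n}$, and each Gaussian has gradient of norm at most $e^{-1/2}$. The derivative of the residual therefore has nuclear norm uniformly below $n^{-1/2}$. By Weyl's inequality its eigenvalues satisfy $\sum|\lambda_i|\le n^{-1/2}$. Hence $|\log J_\phi|\le\sum|\lambda_i|/(1-|\lambda_i|)\le1/(\sqrt n-1)$. ∎

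**Note:** The constraint printed by Tesfazgi et al. for a general covariance $\Sigma^{-1}=QDQ^\top$ reduces to (1) for $Q=\mathrm I_n$, but does not ensure bijectivity otherwise. Take $n=2$, $N=1$, $D=\operatorname{diag}(\eta^2,1)$ and $Q$ the rotation by $\pi/4$. The bound on $w_{1,1}$ diverges as $\eta\to0$, and the Jacobian can change sign. Our upper bounds hold for every model containing the layers (1). The lower bound in Theorem 4.4 extends to all covariances under the constraint $\sum_i\|\Sigma^{-1/2}w_i\|<\sqrt{e/n}$.

**Depth.** For compact $K$, let $d_r(F,K)$ be the least $T$ such that $F$ is a $\mathcal C^r(K)$-limit of networks of depth $T$, and put $d=\sup_r d_r$. A bound on $d_r$ passes to $\mathcal C^r(K)$-limits. Approximating the outer factor first gives

$$d_r(GF,K)\le d_r(G,F(K))+d_r(F,K).\tag{2}$$

**Elementary maps.** An element of $\mathcal D$ is

- *fibered* if it preserves at least one coordinate function;
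- *axial* if it changes at most one coordinate;
- *tame* if it is axial and its Jacobian lies in $[1/2,2]$ everywhere;
- a *shear* if it has the form $x_S\mapsto x_S+b(x_{S^c})$ for a proper subset $S$ of the coordinates.

A shear is a product of at most $n$ tame maps. By Gaussian elimination, an affine map of determinant one is a product of boundedly many shears.

We use isotopy extension in the following form (Hirsch, 1976, Ch. 8). A smooth isotopy of an embedded compact ball, or of finitely many disjoint compact arcs, is induced by a compactly supported ambient isotopy. The latter can be chosen to preserve every coordinate that the given isotopy preserves, by extending only the other components of the velocity field.

**Lemma 2.3.**

*(a) Every $F\in\mathcal D$ agrees near a given compact set with the endpoint of a compactly supported isotopy from the identity. If $F$ preserves $x_j$, so can the isotopy.*

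*(b) A smooth map $G$ with $\|DG-\mathrm I_n\|\le1/3$ on $\mathbb R^n$ is a product of $n$ tame maps.*

*(c) For compactly supported $A\in\mathcal D$, let $Z_j[A]$ replace $x_j$ by $\int_0^{x_j}J_A\,dx_j$. This is an axial map with Jacobian $J_A$, so $AZ_j[A]^{-1}$ preserves volume.*

*Proof.* (a) The maps $(F(sx)-F(0))/s+sF(0)$ join $DF(0)$ to $F$. The linear maps of positive determinant form a connected group, as do those that also preserve $x_j$. Apply isotopy extension to a large ball.

(b) The maps $G^{(j)}=(G_1,\dots,G_j,x_{j+1},\dots,x_n)$ satisfy the same bound, so they are diffeomorphisms. Each $G^{(j)}(G^{(j-1)})^{-1}$ is axial, with derivative within $1/2$ of $\mathrm I_n$.

(c) This is immediate, since $J_A$ is bounded below by a positive constant. ∎

## 3 FACTORIZATION WITH CONTROLLED JACOBIANS

A layer changes volume by a limited factor, so we need a factorization that controls the Jacobian of every factor. Throughout this section, $n\ge3$. For $F\in\mathcal D$ and compact $K$, let $\ell(F,K)$ be the least number of tame maps whose product equals $F$ near $K$. Define $\ell'(F,K)$ likewise with fibered maps. Both are subadditive as in (2), and $\ell'\le\ell$.

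### 3.1 Reduction to Thin Tubes

Take a rectangular grid in $\mathbb R^{n-1}$ with mesh widths $\delta_2,\dots,\delta_n\le1$. Form $n$ grids by translating it by $i/n$ of the cell diagonal, $i=1,\dots,n$, and shrink every cell about its center by the factor $1-1/(2n)$. Each of the $n-1$ coordinates of a point lies in the removed margin of at most one grid. Hence the interiors of the shrunken cells cover $\mathbb R^{n-1}$.

For $R>0$, let $U_i$ be the union of the disjoint *tubes* $[-R,R]\times Q$, where $Q$ runs over the closed shrunken cells of the $i$-th grid that meet $[-R,R]^{n-1}$.

**Lemma 3.1.** *Let $A\in\mathcal D$ be the identity for large $|x_1|$, and let $K$ be compact. There is an $R$ such that, for all mesh widths,*

$$\ell(A,K)\le n+1+2\sum_{i=1}^n\ell(A,U_i).$$

*The same holds for $\ell'$.*

*Proof.* Let $\tau$ be translation by $\Delta e_1$, with $\Delta$ so large that $A$ is the identity near $\tau^{-1}K$. Then $A=A\tau A^{-1}\tau^{-1}$ near $K$.

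Choose a compactly supported smooth $\theta$ with $|\theta'|\le1/2$ that equals $\Delta$ on an open interval containing the $x_1$-ranges of $K$ and $\tau^{-1}K$. Take $R$ with $\operatorname{supp}\theta\subset(-R,R)$ and $K\subset(-R,R)^n$. Let $\chi_1,\dots,\chi_n$ be cutoffs that sum to one on $[-R,R]^{n-1}$, with $\chi_i$ supported in the cross-section of $U_i$. The maps

$$S_i(x)=x+\chi_i(x_2,\dots,x_n)\,\theta(x_1)\,e_1$$

are tame and supported in $U_i$, and their product is $\tau$ near $\tau^{-1}K$. If $W_i\in\mathcal D$ agrees with $A$ near $U_i$, then $AS_iA^{-1}=W_iS_iW_i^{-1}$ everywhere. Thus $A=\big(\prod_iW_iS_iW_i^{-1}\big)\tau^{-1}$ near $K$. ∎

The tubes can be treated simultaneously once they can be moved apart.

**Lemma 3.2.** *Let finitely many compact sets $K_m$ have pairwise disjoint projections along some coordinate axis, and let the same be true of the sets $A(K_m)$. If $\ell(A,K_m)\le L$ for all $m$, then $\ell(A,\bigcup K_m)\le nL+2n$.*

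*Proof.* Let $\tau_m$ be translation by $mM(1,\dots,1)$, with $M$ large. If the projections along $e_j$ are disjoint, one shear adds $mM$ to $x_j$ near each $K_m$. The $x_j$-ranges are then disjoint, and a second shear adds $mM$ to the other coordinates. This realizes all the $\tau_m$ with $n$ tame maps. The same applies to the sets $A(K_m)$.

It remains to realize $\tau_mA\tau_m^{-1}$ near $\tau_mK_m$. Pad the given factorizations with identities so that they have length $nL$ and a common sequence of axes, and conjugate them by $\tau_m$. For large $M$, the intermediate images belonging to different $m$ have disjoint ranges in every coordinate. At a given stage, the factors $H_m$ act on one coordinate $x_j$. Combine them into

$$x+\sum_m\chi_m(x_k)\big(H_m(x)-x\big),\qquad k\ne j,$$

where the cutoffs $\chi_m$ have disjoint supports and equal one near the respective ranges. This map is tame, because its Jacobian is a convex combination of $1$ and the $J_{H_m}$. ∎

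### 3.2 Volume-Preserving Fibered Maps

We begin with the core of a single tube.

**Lemma 3.3.** *Let $A\in\mathcal D$ preserve volume, and let $I$ be a segment parallel to $e_1$ with $A(I)\subset\{x_n=c\}$. Then $\ell(A,I)\le C_n$.*

*Proof.* After a translation, $I$ consists of points $te_1$ with $t>0$. Since $A(I)$ is an embedded arc in $\{x_n=c\}$, a shear in $x_n$ gives $A(te_1)$ the last coordinate $t$. A second shear moves this point to $te_n$, and a rotation moves it to $te_1$. We may thus assume that $A$ fixes $I$ pointwise. In coordinates $(t,w)\in\mathbb R\times\mathbb R^{n-1}$,

$$DA(t,0)=\begin{pmatrix}1&*\\0&M(t)\end{pmatrix},\qquad \det M(t)=1.$$

We construct a product $W$ of boundedly many tame maps that fixes $I$ pointwise and has the same block $M$.

*Elementary paths.* The shear $w_i\mapsto w_i+m(t)w_j$ realizes the elementary matrix $E_{ij}(m(t))$. The identity

$$E_{12}(\lambda)E_{21}(-1/\lambda)E_{12}(\lambda)=\begin{pmatrix}0&\lambda\\-1/\lambda&0\end{pmatrix}$$

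then yields all upper triangular paths with positive diagonal and determinant one. A planar rotation by $\alpha(t)\in(-\pi,\pi)$ equals $E_{12}(-\tan\frac\alpha2)E_{21}(\sin\alpha)E_{12}(-\tan\frac\alpha2)$.

*Arbitrary angles.* Identify a coordinate plane of $\mathbb R^{n-1}$ with $\mathbb C$, and let $\theta(t)$ be any smooth function. The spiral $\gamma(t)=te^{i\theta(t)}$ is embedded. Using nearest-point projection, choose a smooth real function $p$ on $\mathbb C$ with $p(\gamma(t))=t$ and $\nabla p(\gamma(t))=\gamma'/|\gamma'|^2$. Apply successively

$$w\mapsto w+\gamma(t),\quad t\mapsto t-2p(w),\quad w\mapsto w-\gamma(-t),\quad (t,w)\mapsto(-t,-\bar w).$$

These are three shears and a linear map of determinant one, and their product fixes $I$. The block of the first three is the reflection $\omega\mapsto\omega-2\gamma'\langle\gamma',\omega\rangle/|\gamma'|^2$. The block of all four is therefore the rotation by

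$$-2\arg\gamma'=-2\theta-2\arctan(t\theta').$$

The last term has modulus below $\pi$, so three more shears remove it. Thus every smooth angle is realized.

*General paths.* Let $v(t)$ be the first column of $M(t)$. Almost every linear map $\mathbb R^{n-1}\to\mathbb R^2$ is nonzero on all the $v(t)$, since the exceptions form a smooth one-parameter union of subspaces of codimension two. After a constant rotation, we therefore have $(v_1,v_2)\ne0$ throughout. Rotations by smooth angles in the planes $(1,2),(1,3),\dots$ turn $v$ into a positive multiple of the first basis vector. Repeating this on the remaining block leaves an upper triangular path with positive diagonal. This constructs $W$.

The top rows of $DW$ and $DA$ along $I$ are matched by one more map $t\mapsto t+\chi(w)\langle a(t),w\rangle$. It is tame when $a$ has compact support and $\chi$ is a cutoff at $w=0$ with small support.

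Now $G=W^{-1}A$ fixes $I$ and has derivative $\mathrm I_n$ there. Within distance $3\eta$ of $I$, we have $G-\mathrm{id}=O(\eta^2)$ and $DG-\mathrm I_n=O(\eta)$. Multiply $G-\mathrm{id}$ by a cutoff supported in this region, equal to one near $I$, with gradient $O(1/\eta)$. For small $\eta$, Lemma 2.3(b) gives $\ell(G,I)\le n$. ∎

**Proposition 3.4.** *If $F\in\mathcal D$ is fibered and preserves volume, then $\ell(F,K)\le C_n$ for every compact $K$.*

*Proof.* Suppose $F$ preserves $x_n$. By Lemma 2.3(a), choose a compactly supported $A_0$ that preserves $x_n$ and equals $F$ on a centered cube containing $K$ in its interior. Then $A=A_0Z_2[A_0]^{-1}$ preserves volume and $x_n$, equals $F$ near $K$, and is the identity for large $|x_1|$. Take $R$ from Lemma 3.1.

Lemma 3.3 applies to each segment $[-R,R]\times\{q\}$. By a Lebesgue number argument, there is a $\delta\in(0,1]$ such that $\ell(A,\cdot)\le C_n$ on every single tube with mesh widths at most $\delta$. Put $\delta_2=\dots=\delta_{n-1}=\delta$.

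Two tubes of $U_i$ with the same $x_n$-interval are at least $\delta/(2n)$ apart. Their images are at least $c\delta$ apart, with $c>0$ independent of $\delta_n$. For $\delta_n<\min(\delta,c\delta)$, these images have disjoint projections along $e_n$. A shear $B:x_1\mapsto x_1+b(x_n)$, with $b$ constant near each $x_n$-interval, also separates the projections belonging to different intervals. Lemma 3.2 applied to $BA$ gives $\ell(A,U_i)\le C_n$, and Lemma 3.1 concludes the proof. ∎

### 3.3 General Diffeomorphisms

For $n=3$, the image of a segment may be knotted. The next lemma straightens it regardless of its complexity.

**Lemma 3.5.** *If $A\in\mathcal D$ and $I$ is a segment of the $x_1$-axis, then $\ell'(A,I)\le C_n$.*

*Proof.* Write $A(te_1)=(w(t),z(t))\in\mathbb R^{n-1}\times\mathbb R$. By Sard's theorem, there is a direction that is tangent to the arc nowhere and is a regular value of its secant direction map. Rotate it to $e_n$. Then $w$ is an immersion with finitely many double parameters. Lengthening $I$ slightly, we may assume that these are interior.

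*Step 1: nested heights.* Partition $I$ by $t_0<\dots<t_k$ so that each double parameter lies inside its own subinterval. Fix $M>\max|z|$. Choose a smooth $\tilde z$ that agrees with $z$ at the double parameters, has critical points exactly at $t_1,\dots,t_{k-1}$, and satisfies

$$\tilde z(t_i)=(-1)^i(M+k-i).$$

The arcs $(w,(1-s)z+s\tilde z)$ are all embedded. By isotopy extension, one axial map replaces $z$ by $\tilde z$. The height ranges of the successive monotone branches are now nested.

*Step 2: one height-preserving map.* We move $(w,\tilde z)$ to the embedded arc $(\tilde w,\tilde z)$, where $\tilde w(t)=(t,0,\dots,0)$, one branch at a time.

Suppose that $1\le i<k$ and that the arcs agree on $[t_0,t_i+2\eta]$ for a small $\eta>0$. Put $a=t_i+\eta$. Take $b$ slightly above $t_{i+1}$, or $b=t_k$ for the last branch. By nesting, the $i$ earlier branches are disjoint smooth graphs $(p_j(z),z)$ over the height interval $\tilde z([a,b])$. For a fixed $z_0$ in this interval, the isotopy $(p_j((1-s)z+sz_0),z)$ makes them vertical. So, after a height-preserving change of coordinates, $w$ and $\tilde w$ are paths

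$$[a,b]\to\Omega=\mathbb R^{n-1}\setminus\{p_1(z_0),\dots,p_i(z_0)\}$$

that agree on $[a,a+\eta]$.

Choose a smooth $\rho:[a,b]\to[a,a+\eta]$ equal to the identity near $a$. Linear interpolation of the parameter deforms $w$ to $w\circ\rho=\tilde w\circ\rho$, and then to $\tilde w$. This gives a smooth homotopy $w_s$ in $\Omega$ that is fixed near $a$. For the initial branch $i=0$, use instead the linear homotopy on $[t_0,b]$, with $\Omega=\mathbb R^{n-1}$.

If $t_{i+1}$ is a critical point, the path $s\mapsto w_s'(t_{i+1})$ has nonzero endpoints and lies in a space of dimension at least two. We make it avoid zero by adding $\epsilon(s)(t-t_{i+1})\chi(t)$ to $w_s$. Here $\epsilon$ is small and vanishes at $s=0,1$, and $\chi$ is a cutoff at $t_{i+1}$. By compactness, all $w_s$ are then injective on a common neighborhood of $t_{i+1}$.

It follows that $(w_s,\tilde z)$, joined to the unchanged initial part, is an isotopy of embeddings up to slightly beyond $t_{i+1}$ (up to $t_k$ for the last branch). Indeed, the moving part avoids the earlier branches, its heights differ from those on $[t_i,a)$, and it repeats a height only close to $t_{i+1}$. Extend this isotopy while preserving heights, and apply it to the whole arc. This completes the induction. The product of all the maps used preserves $x_n$, so it is a single fibered map.

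*Step 3: the germ.* The shear $x_n\mapsto x_n-\tilde z(x_1)$ returns the arc to $I$. We may thus assume that $A$ fixes $I$ pointwise and, by Lemma 2.3(a), has compact support. The axial map $Z_2[A]$ also fixes $I$, so Lemma 3.3 applies to $AZ_2[A]^{-1}$. ∎

**Proposition 3.6.** *For every $F\in\mathcal D$ and compact $K$, we have $\ell'(F,K)\le C_n$.*

*Proof.* Choose a compactly supported $A=(A_1,\dots,A_n)$ equal to $F$ near $K$. Take $R$ from Lemma 3.1, let all mesh widths equal a small $\delta$, and let $U$ be one of the $U_i$. Write points as $(t,y)\in\mathbb R\times\mathbb R^{n-1}$.

Let $\Gamma$ be the union of the segments $[-R-1,R+1]\times\{q\}$ over the cell centers $q$ of $U$. One shear separates their $t$-ranges, and a second moves them onto the $t$-axis. By Lemma 3.5, a product $W$ of boundedly many fibered maps agrees with $A$ near $\Gamma$. We now contract $U$ towards $\Gamma$ by a map $P$ such that both $P$ and $APA^{-1}$ have short factorizations.

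Since $\partial_tA\ne0$, there are cutoffs $\chi_j$, compactly supported in $\{\partial_tA_j\ne0\}$, that sum to one on $[-R-1,R+1]^n$. Let $\kappa_j$ be a cutoff compactly supported in the same open set and equal to one on $\operatorname{supp}\chi_j$. For $(t,q)$ near $\operatorname{supp}\kappa_j$ and $y$ close to $q$, the implicit function theorem gives a smooth $s_j$ with

$$A_j\big(t+s_j(t,y,q),\,y\big)=A_j(t,q),\qquad s_j(t,q,q)=0.\tag{3}$$

These choices do not depend on $\delta$. Hence $s_j$ and $\partial_ts_j$ are uniformly $O(\delta)$ for $(t,q)\in\operatorname{supp}\kappa_j$ and $y$ in the cell of $q$.

In the open unshrunken cell of $q$, choose a compactly supported vector field $Y_q$ equal to $q-y$ on the shrunken cell. Choose also a cutoff $\theta_q$, compactly supported in the open cell, that equals one on $\operatorname{supp}Y_q$. Over this cell, and for $L>0$, define

$$B_j(t,y)=\big(t+\kappa_j(t,q)\theta_q(y)s_j(t,y,q),\,y\big),\qquad E_j(t,y)=\big(t,\,e^{L\chi_j(t,q)Y_q}(y)\big),$$

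where $e^{sY_q}$ is the flow of $Y_q$. Extend both maps by the identity. For small $\delta$, they are fibered diffeomorphisms.

By (3), $E_j$ preserves the function $A_j\circ B_j$. So $P_j=B_jE_jB_j^{-1}$ preserves $A_j$, which means that $AP_jA^{-1}$ is fibered. Therefore $P=P_n\cdots P_1$ is a product of $3n$ fibered maps, and $APA^{-1}$ is a product of $n$.

While $P$ acts on $(t,y)\in U$, the first coordinate remains within $O(\delta)$ of $t$, uniformly in $L$. The vector $y-q$ is multiplied by $\exp(-L\sum_j\chi_j(t_j,q))$ for some $t_j=t+O(\delta)$. For small $\delta$, this factor is at most $e^{-L/2}$. Fix such a $\delta$, then $W$, and then $L$ so large that $W=A$ near $P(U)$. Near $U$ we obtain

$$A=(APA^{-1})^{-1}\,W\,P.$$

Lemma 3.1 concludes the proof. ∎

**Theorem 3.7** (Tame Factorization). *Let $n\ge3$, $F\in\mathcal D$ and $K$ be compact. Then $F=WH$ near $K$, where $W$ is a product of at most $C_n$ tame maps and $H$ is axial with $J_H=J_F$ near $K$.*

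*Proof.* By Proposition 3.6 and Lemma 2.3(a), $F=F_L\cdots F_1$ near $K$, with $L\le C_n$ compactly supported fibered factors. Put $G_i=F_L\cdots F_{i+1}$ and $G_L=\mathrm{id}$. Select one preserved coordinate for each factor. Since $n\ge3$, there is an index $j_i$ different from those selected for $F_i$ and $F_{i+1}$, where these exist. Let $H_i=Z_{j_i}[G_i]$.

Each $H_iF_iH_{i-1}^{-1}$ is fibered. It preserves volume, because $J_{H_iF_i}=J_{G_iF_i}=J_{H_{i-1}}$. As $H_L=\mathrm{id}$, the product of these maps is $G_0H_0^{-1}$. Apply Proposition 3.4 to each of them and take $H=H_0$. ∎

## 4 DEPTH OF DIFFEOMORPHIC RBF NETWORKS

It remains to approximate axial maps at fixed depth. In this section, $n\ge2$.

### 4.1 Limits of Residual RBF Layers

The weight bound in (1) grows with the bandwidth of the coordinate being moved. We first exploit large bandwidths. Call an axial map *flat* if it changes $x_1$ by a function independent of $x_n$.

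**Lemma 4.1.** *On every compact set:*

*(a) a shear has $d\le1$;*

*(b) a map $x_j\mapsto e^{u}x_j$, with $u$ smooth, independent of $x_j$ and $|u|\le\lambda$, has $d\le5\lceil3\sqrt n\lambda\rceil$;*

*(c) a flat map with $|\log J|\le\lambda$ everywhere has $d\le15\sqrt n\lambda+8$.*

*Proof.* (a) The translates of a Gaussian span a dense subspace of $\mathcal C^\infty$. Indeed, a compactly supported distribution that annihilates them has zero Fourier transform. Approximate $b(x_{S^c})$ by a finite sum of such translates with unit bandwidths. Then let $\sigma_j\to\infty$ for $j\in S$. The constraints (1) eventually hold, and the Gaussian factors in $x_S$ tend to one with all derivatives.

(b) By (2), it suffices to show $d\le5$ when $|u|\le1/(3\sqrt n)$. Take $j=1$ and write $x=(x_1,x')$. For $g(p)=e^{-p^2/2}$, the derivative $g'$ maps $(-1,1)$ diffeomorphically onto $(-e^{-1/2},e^{-1/2})$. Since $\sqrt n\,|e^u-1|\le e^{1/3}-1<e^{-1/2}$, there is a smooth $p(x')$ with $1+g'(p)/\sqrt n=e^u$.

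Let $\mathbf 1=(1,\dots,1)$, and let $L$ be the shear that adds $x_1$ to every other coordinate. The map $\phi_\sigma(x)=x+(\sigma/n)\mathbf 1e^{-\|x\|^2/(2\sigma^2)}$ is a layer. Apply the shear $x_1\mapsto x_1+\sigma p/\sqrt n$, followed by $L^{-1}\phi_\sigma L$. This preserves $x'$ and has first component

$$x_1+\frac{\sigma p}{\sqrt n}+\frac\sigma n\exp\Big(-\frac12\Big\|\frac{p\mathbf 1}{\sqrt n}+\frac{Lx}\sigma\Big\|^2\Big)=\Big(1+\frac{g'(p)}{\sqrt n}\Big)x_1+b_\sigma(x')+O(1/\sigma).$$

Here $b_\sigma$ is smooth, and the expansion holds with all derivatives on compact sets. A final shear removes $b_\sigma$. We have used four shears and one layer.

(c) Write $x=x_1$ and $z=x_n$, and suppress the other coordinates. Let the flat map be $x\mapsto k(x)$. The three successive shears

$$z\mapsto z+\frac{k(x)-x}\epsilon,\qquad x\mapsto x+\epsilon z,\qquad z\mapsto z-\frac{x-k^{-1}(x)}\epsilon$$

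send $(x,z)$ to $\big(k(x)+\epsilon z,\ [k^{-1}(k(x)+\epsilon z)-x]/\epsilon\big)$. As $\epsilon\to0$, this converges with all derivatives to $(k(x),z/k'(x))$. Precompose with $z\mapsto k'(x)z$ and use (b). ∎

Small bandwidths serve a different purpose. They let one layer remove a small oscillatory error to any order.

**Lemma 4.2** (One-Layer Correction). *Let $R_\delta$ be smooth functions supported in a fixed box, with $|\partial^\alpha R_\delta|\le C_\alpha\delta^{2-\alpha_n}$ for every multi-index $\alpha$. For every $r$, there are layers $\phi_\delta$ with*

$$\|\phi_\delta-\mathrm{id}-R_\delta e_1\|_{\mathcal C^r(\mathbb R^n)}=O(\delta^{r+1})\qquad(\delta\to0).$$

*Proof.* Put $\eta=\delta^{1/(n+2)}$, $\sigma_1=\dots=\sigma_{n-1}=\eta$ and $\sigma_n=\eta\delta$. Let $\mathcal L=\frac12\sum\sigma_j^2\partial_j^2$. The heat operator $e^{\mathcal L}$ is convolution with the Gaussian in (1), divided by its integral $m=(2\pi)^{n/2}\eta^n\delta$. Define

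$$\mu=\sum_{i<q}\frac{(-\mathcal L)^iR_\delta}{i!}.$$

This function is supported in the fixed box and is $O(\delta^2)$. Differentiating $e^{s\mathcal L}\sum_{i<q}(-s\mathcal L)^iR_\delta/i!$ in $s$ gives

$$e^{\mathcal L}\mu-R_\delta=\int_0^1\frac{(-s)^{q-1}}{(q-1)!}\,e^{s\mathcal L}\mathcal L^qR_\delta\,ds.$$

The $\mathcal C^r$ norm of the right side is $O(\eta^{2q}\delta^{2-r})$, which is $O(\delta^{r+1})$ for a fixed large $q$.

For fixed $\delta$, Riemann sums over $N$ equal cells of the box converge to $e^{\mathcal L}\mu$ in $\mathcal C^r(\mathbb R^n)$. Their weights satisfy

$$N|w_{i,1}|=O(\delta^2/m)=O(\eta^2),$$

uniformly in $N$. For small $\delta$, this is below the bound $\sqrt e\,\eta/n$ required by (1). ∎

### 4.2 Composition into Axial Maps

We freeze the last coordinate on slabs of thickness $\delta$ and reproduce the target up to $O(\delta^2)$ with eight flat maps. The correction layer then removes the remaining error.

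**Proposition 4.3.** *If $H$ is axial and $|\log J_H|\le\lambda$ on a box $K$, then $d(H,K)\le60\sqrt n\lambda+C_n$.*

*Proof.* After permuting coordinates, write $H(x,y,z)=(h(x,y,z),y,z)$ with $y\in\mathbb R^{n-2}$. Let $\tau^s$ add $s$ to $x$. If $s$ is a function of $(y,z)$, this is a shear.

*Step 1: a conjugate of a translation.* Let $\theta$ be a compactly supported cutoff that equals one on $K$ and is supported where $|\log\partial_xh|\le\lambda+1$. For $x_0$ in the $x$-range of $K$, put

$$a(x,y,z)=(\theta h)(x_0,y,z)+\int_{x_0}^x\exp(\theta\log\partial_xh)(\xi,y,z)\,d\xi.$$

The axial map $A=(a,y,z)$ equals $H$ on $K$ and equals a shear $B$ for very negative $x$. Moreover, $|\log\partial_xa|\le\lambda+1$ and $\partial_za$ is bounded. For large $\Delta$,

$$H=GB\tau^{-\Delta}\ \text{ on }K,\qquad G=A\tau^\Delta A^{-1}.$$

It suffices to treat $G$ on the compact set $K'=B\tau^{-\Delta}(K)$. From now on we suppress $y$ and write $a_z(x)$.

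*Step 2: a first-order model.* Choose $M>0$ with $|\partial_za/\partial_xa|\le M/2$. For $\zeta\in\mathbb R$, define flat maps $k_\zeta$ and $v_\zeta$ by

$$k_\zeta(0)=0,\qquad \frac1{k_\zeta'}=1-\frac{\partial_\zeta a_\zeta}{Ma_\zeta'},\qquad v_\zeta=a_\zeta k_\zeta^{-1}.$$

Then $|\log k_\zeta'|\le1$ and $|\log v_\zeta'|\le\lambda+2$. Consider the smooth family

$$\hat a_{\zeta,t}=v_\zeta\,\tau^{-Mt}\,k_\zeta\,\tau^{Mt}.$$

At $t=0$ it equals $a_\zeta$, and its $t$-derivative there is $Ma_\zeta'(1-1/k_\zeta')=\partial_\zeta a_\zeta$. Thus

$$\hat a_{\zeta,t}=a_{\zeta+t}+O(t^2).\tag{4}$$

Fix a cutoff $\chi$ supported in $(-3/4,3/4)$ with $\sum_{m\in\mathbb Z}\chi(s-m)=1$. For $i=0,1$, let $\chi_i(z)=\sum_{m\equiv i\ (2)}\chi(z/\delta-m)$. The intervals $I_m=[(m-\frac34)\delta,(m+\frac34)\delta]$ of one parity are disjoint. Define the axial map

$$Q_i=\hat a_{m\delta,\,z-m\delta}\;\tau^{\Delta\chi_i(z)}\;\hat a_{m\delta,\,z-m\delta}^{-1}\qquad(z\in I_m,\ m\equiv i),$$

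extended by the identity for all other $z$. Put $P_\delta=Q_1Q_0$.

*Step 3: the depth of $P_\delta$.* Finitely many flat maps $f_m$ with $|\log f_m'|\le\lambda'$ can be stored in a single one. Given $R$, take a cutoff $\kappa$ supported in $(-2R,2R)$ and equal to one on $[-R,R]$. Set

$$f(x)=\int_0^x\exp\Big(\sum_m(\kappa\log f_m')(\xi-4Rm)\Big)d\xi.$$

Then $|\log f'|\le\lambda'$, and $f(x+4Rm)-f_m(x)$ depends only on $y$ for $|x|\le R$. Suppose that all indices $m$ have the same parity. Precede $f$ by a shear that adds $4Rm$ for $z\in I_m$, and follow it by a shear that removes the difference. The result equals $f_m$ whenever $|x|\le R$ and $z\in I_m$.

Apply this to the $k_{m\delta}$ and to the $v_{m\delta}$, for those $m\equiv i$ whose intervals meet the $z$-range of $K'$. Inserting shears equal to $\tau^{\pm M(z-m\delta)}$ on $I_m$ gives an axial map $\hat A_i$, made of two flat maps and boundedly many shears. It agrees with $\hat a_{m\delta,z-m\delta}$ on any prescribed compact part of these slabs.

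For large $R$, we therefore have $Q_i=\hat A_i\tau^{\Delta\chi_i}\hat A_i^{-1}$ on the relevant compact set. Between the slabs, the values of $\hat A_i$ do not matter, because $\chi_i=0$ there. In total, $P_\delta$ uses four flat maps with bound $\lambda+2$, four with bound $1$, and boundedly many shears. By Lemma 4.1,

$$d(P_\delta,K')\le60\sqrt n\lambda+C_n\qquad\text{for every }\delta.\tag{5}$$

*Step 4: the error.* Define a smooth function, independent of $\delta$, by

$$\Theta(x,y,z,t_0,t_1,s)=a_z\tau^\Delta a_z^{-1}\Big(\hat a_{z-t_1,t_1}\tau^{\Delta-s}\hat a_{z-t_1,t_1}^{-1}\;\hat a_{z-t_0,t_0}\tau^{s}\hat a_{z-t_0,t_0}^{-1}\Big)^{-1}(x)-x.$$

By (4), it vanishes to second order at $t_0=t_1=0$. Hence $\Theta=\sum_{i,j}t_it_j\Theta_{ij}$ with smooth $\Theta_{ij}$.

Near each $z$, only two consecutive nodes $\zeta_0,\zeta_1\in\delta\mathbb Z$ contribute to $P_\delta$, indexed here by parity. The displacement of $GP_\delta^{-1}$ is $\Theta$ evaluated at $t_i=z-\zeta_i=O(\delta)$ and $s=\Delta\chi_0(z)$. By the chain rule, its derivatives are $O(\delta^{2-\alpha_n})$ on compact sets.

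Multiply this displacement by a fixed compactly supported cutoff equal to one near $G(K')$, and apply Lemma 4.2. For small $\delta$, the resulting layer satisfies $\phi_\delta-GP_\delta^{-1}=O(\delta^{r+1})$ in $\mathcal C^r$ near $P_\delta(K')$. The derivatives of $P_\delta$ of order $j$ are $O(\delta^{-j})$ on $K'$. Consequently,

$$\|\phi_\delta P_\delta-G\|_{\mathcal C^r(K')}=O(\delta).$$

Together with (5), this proves the bound for every $r$. ∎

### 4.3 Universality at Optimal Depth

**Theorem 4.4** (Depth of DD-RBFNs). *Let $n\ge2$ and $1\le p\le\infty$. Let $F$ be an orientation-preserving $\mathcal C^p$ diffeomorphism of $\mathbb R^n$, let $K$ be a box, and put $\Lambda=\max_K|\log J_F|$.*

1. *There is a finite $T$ such that, for every $\epsilon>0$ and every integer $0\le r\le p$, some network $\Phi$ of depth $T$ satisfies $\|\Phi-F\|_{\mathcal C^r(K)}<\epsilon$.*
2. *If $n\ge3$, one can take $T\le60\sqrt n\,\Lambda+C_n$.*
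3. *If $F$ is a uniform limit on $K$ of networks of depth $T$, then $T\ge(\sqrt n-1)\Lambda$.*

*Proof.* First let $p=\infty$. By Proposition 4.3, a tame map has $d\le C_n$ on every compact set. Subdivide the isotopy of Lemma 2.3(a) until Lemma 2.3(b) applies to each increment. Then $F$ is a finite product of tame maps near $K$, which proves part 1.

For $n\ge3$, write $F=WH$ as in Theorem 3.7. Proposition 4.3 and (2) give

$$d(F,K)\le d(W,H(K))+d(H,K)\le60\sqrt n\,\Lambda+C_n.$$

For finite $p$, smooth diffeomorphisms are dense among $\mathcal C^p$ diffeomorphisms in the strong $\mathcal C^p$ topology (Hirsch, 1976, Ch. 2). Choose $F_\nu\in\mathcal D$ with $F_\nu\to F$ in $\mathcal C^p(K)$ and $\|DF_\nu(DF)^{-1}-\mathrm I_n\|\le1/10$ everywhere. Lemma 2.3(b) applies to $F_\nu F_1^{-1}$, so $d(F_\nu,K)\le d(F_1,K)+C_n$. Also $\max_K|\log J_{F_\nu}|\to\Lambda$. Both upper bounds therefore pass to $F$.

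For part 3, let networks $\Phi_\nu$ of depth $T$ converge to $F$ uniformly on $K$, and let $B\subset K$ be a closed ball. Eventually $\Phi_\nu(B)$ lies in any given neighborhood of $F(B)$. By stability of the Brouwer degree, it eventually contains any given compact subset of the interior of $F(B)$. Since $F(\partial B)$ is a null set, $\operatorname{vol}\Phi_\nu(B)\to\operatorname{vol}F(B)$. Lemma 2.2 gives

$$\Big|\log\frac{\operatorname{vol}F(B)}{\operatorname{vol}B}\Big|\le\frac T{\sqrt n-1}.$$

Shrinking $B$ to a point and using continuity of $J_F$ proves the claim. ∎

### 4.4 Lyapunov Functions at Bounded Depth

The decrease condition depends only on the level sets of a Lyapunov function. This leaves enough freedom to remove the dependence on $\Lambda$.

**Corollary 4.5.** *Let $n\ge3$, and let $f$ be a smooth vector field on $\mathbb R^n$ with $f(0)=0$ and $Df(0)$ Hurwitz. Let $K$ be a compact subset of the region of attraction. There is a network $\Phi$ of depth at most $C_n$ such that $V=\|\Phi\|^2$ is positive definite and satisfies $\nabla V^\top f\le-c\|x\|^2$, for some $c>0$, on a compact sublevel set containing $K$.*

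*Proof.* Choose a matrix $S$ of positive determinant such that $\|Sx\|^2$ decreases at an exponential rate on an ellipsoid $E=\{\|Sx\|\le b\}$. Let $\theta$ be a compactly supported cutoff equal to one on $E$ and on the forward orbits of $K$. For large $t$, the time-$t$ map $\varphi$ of $\theta f$ sends $K$ into the interior of $E$. Put $F_0=S\varphi$ and $\Omega=\varphi^{-1}(E)$.

Since $\varphi$ commutes with its flow, $\|F_0\|^2$ decreases at an exponential rate along $\theta f$ on $\Omega$. Zeros of $\theta$ are fixed points outside $E$, so $0<\theta\le1$ on $\Omega$. The same decrease therefore holds along $f$.

Next we normalize the Jacobian. Choose a smooth $\varrho$ within a factor $2$ of $J_{F_0^{-1}}$ that is constant near $0$ and near infinity. Let $\bar\varrho(s)$ be its mean on the sphere of radius $s$. Moser's (1965) construction realizes a smooth family of positive densities of mean one on the unit sphere as the Jacobians of a smooth family of diffeomorphisms, with the identity for density one. Let $\psi_s$ be this family for the densities $\varrho(s\,\cdot)/\bar\varrho(s)$. Define

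$$\Psi(s\omega)=\beta(s)\psi_s(\omega),\qquad \beta(s)^n=n\int_0^s\bar\varrho(u)u^{n-1}du.$$

Then $\Psi\in\mathcal D$ is linear near $0$ and has Jacobian $\varrho$. Hence $F=\Psi F_0$ satisfies $|\log J_F|\le\log2$. Since $\|F\|=\beta(\|F_0\|)$, we have $2F^\top DF\,f\le-2c\|x\|^2$ on $\Omega$ for some $c>0$.

By Theorem 4.4, networks of bounded depth converge to $F$ in $\mathcal C^1$ on a box containing $\Omega$. Append one neuron with center $\Phi(0)$, weight $-\Phi(0)$ and unit bandwidths. This layer is eventually admissible and tends to the identity, so we may assume $\Phi(0)=0$.

We finish with the perturbation argument of Jongeneel (2026, Theorem 5). A $\mathcal C^1$ error $\epsilon$ gives $\|\Phi-F\|=O(\epsilon\|x\|)$, while $\|f\|=O(\|x\|)$. The derivative along $f$ thus changes by $O(\epsilon\|x\|^2)$, and the decrease condition holds on $\Omega$ for small $\epsilon$. Fix a level strictly between $\max_K\|F\|^2$ and the constant value of $\|F\|^2$ on $\partial\Omega$. For small $\epsilon$, the corresponding sublevel set of $V$ is compact and connected, contains $K$ and $0$, and misses $\partial\Omega$. It therefore lies in $\Omega$. ∎

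## 5 NECESSITY OF THE ASSUMPTIONS

**Planar Systems.** In the plane, twisting also costs depth, so part 2 of Theorem 4.4 fails for $n=2$.

**Proposition 5.1.** *For $L>0$, the area-preserving map $F(w)=e^{iL|w|^2}w$ of $\mathbb C=\mathbb R^2$ satisfies $d_0(F,[-1,1]^2)\ge3L/(8\pi)$.*

*Proof.* By the contraction property in Lemma 2.2, the quotient $(\phi(p)-\phi(q))/(p-q)$ of a layer never lies in $(-\infty,0]$. For a network of depth $T$, a continuous argument of $\Phi(t)-\Phi(0)$ on $1/2\le t\le1$ is therefore a sum of $T$ principal arguments. It changes by less than $2\pi T$. For $F$ the change is $3L/4$, and this quantity is continuous under uniform convergence. ∎

**Kernel Shape.** Unequal bandwidths are essential, and so is $n\ge2$.

**Proposition 5.2.** *Fix $T$ and $\kappa$. A uniform limit on a box of depth-$T$ networks whose layers satisfy $\max_j\sigma_j\le\kappa\min_j\sigma_j$ is real-analytic in the interior. This covers isotropic kernels and all networks with $n=1$.*

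*Proof.* The layers are uniformly Lipschitz. Pass to a subsequence along which the smallest bandwidth of each layer converges in $[0,\infty]$. If the limit is zero, that layer tends uniformly to the identity by (1) and can be deleted.

The remaining bandwidths are eventually at least some $\sigma_0>0$. By (1), those layers extend holomorphically to $\{\|\operatorname{Im}x\|<\sigma_0\}$, with derivatives bounded by some $C=C(n,\kappa)\ge1$. They are real on $\mathbb R^n$, so they enlarge imaginary parts by a factor of at most $C$. Their compositions are thus holomorphic and locally uniformly bounded on $\{\|\operatorname{Im}x\|<\sigma_0C^{-T}\}$. Montel's theorem gives the claim. ∎

## 6 CONCLUSION

DD-RBFNs approximate a diffeomorphism and all its derivatives at a depth independent of the accuracy in every dimension $n\ge2$. For $n\ge3$, volume distortion determines that depth, up to an absolute factor and an additive constant depending on $n$. The construction uses growing widths and increasingly anisotropic kernels, and we give no bound on the number of neurons. The best constant $C_n$ and a sharp depth formula in the plane remain open.
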